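\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\crit}{\mathrm{Crt}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Es}{E_{\star}}
\newcommand{\Ess}{E_{\star\star}}

\title{An elementary derivation of the landscape $k$-complexity\\
of isotropic Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a centered stationary isotropic Gaussian field with $C^2$ paths, whose
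covariance is valid in every dimension. For a fixed index $k$, Aza\"{\i}s and Delmas
computed the exponential rate, as $d\to\infty$, of the mean number of critical points
of index $k$ lying below a level of order $\sqrt d$, in subsets of $\R^d$ that have
the volume of a fixed-radius ball up to a factor $e^{o(d)}$. Their proof rests on the
large deviation principle for the extreme eigenvalues of a GOE matrix. We give a short
proof that starts from the Kac--Rice formula and the joint density of the GOE
eigenvalues, and uses no large deviation principle and no concentration theorem.
The main estimate comes from dilating that density about its mode.
The argument also covers the Bargmann--Fock field.
\end{abstract}

\noindent\textbf{Keywords:} Complexity, Critical points, Gaussian fields,
High dimension, Log-concavity.

\section{Introduction}

The subject of this note is the mean number $\E(\crit^k_{u\downarrow}(T_d))$ of
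critical points, with fixed index $k$ and value less than $u$, of an isotropic Gaussian
field in a set $T_d\subset\R^d$. The field has $C^2$ paths and its covariance does not
depend on $d$. The volume of $T_d$ is $e^{dV+o(d)}$ times that of the unit ball, and
$u/\sqrt d\to v$. When the spectral moments satisfy $\lambda_4>3\lambda_2^2>0$,
Aza\"{\i}s and Delmas \cite[Theorem 4]{AD} proved that
\[
\E\big(\crit^k_{u\downarrow}(T_d)\big)=\exp\big(d\,\Theta^\star_k(V,v)+o(d)\big)
\]
for an explicit function $\Theta^\star_k$, the landscape $k$-complexity. From its sign
they deduced three regimes as $V$ increases: exponential decay at all levels, then one
critical level shared by all fixed indices, and finally one critical level for each
index. The corresponding results on the sphere are in \cite{ABAC,ABA}, and fields with
isotropic increments are treated in \cite{AZ}.

The proof in \cite{AD} has three layers. An exact formula from \cite{AD2022} expresses
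the mean number through one ordered eigenvalue of a $(d+1)$-GOE matrix. This eigenvalue
obeys a large deviation principle \cite[Theorem A.9]{ABAC}, which builds on \cite{BDG}
and on the large deviation principle at speed $d^2$ for the empirical measure \cite{BG}.
Varadhan's lemma and bounds on the Gaussian tail are then applied separately in two
ranges of $v$. To our knowledge this is the only proof available.

We prove the same statement, Theorem \ref{t:main} below, without any of these results.
Our main tool is Lemma \ref{l:W}. By concavity and a change of variables, the ordered
GOE spectrum is so close to the mode of its density that Lipschitz linear statistics
can be treated as constants in exponential expectations. What remains is Laplace's
method in the fixed dimension $k+2$, carried out once for all levels, and the
minimization of a convex function of one variable. The only fact about random matrices
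that we quote is the joint density of the eigenvalues.

Several ingredients are borrowed. Writing the Hessian as a shifted GOE matrix, and
viewing the shift as one more eigenvalue, goes back to \cite{F}; see also
\cite{AW,ABAC}. Splitting the extreme eigenvalues off the joint density is the first
step of \cite{BDG} and of \cite[Theorem A.9]{ABAC}. Truncating the logarithm to estimate
a determinant is done in \cite{FRZ} and, for complexity problems, in \cite{BBM}. The
antecedents of Lemma \ref{l:W} are given after its proof. Our contribution is the short
route through these ideas.

\section{Assumptions, notations and background}\label{s:background}

Let $\{X(t):t\in\R^d\}$ be a real centered Gaussian field with $C^2$ paths and
covariance $\E(X(s)X(t))=\mathbf r(\|s-t\|^2)$. The function $\mathbf r$ is $C^2$,
satisfies $\mathbf r(0)=1$, and defines a covariance for every $d$. The spectral moments
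are $\lambda_2:=-2\mathbf r'(0)$ and $\lambda_4:=12\mathbf r''(0)$, and we suppose that
$\lambda_2>0$. Writing $i(\cdot)$ for the number of negative eigenvalues, we put, for a
Borel set $T$ and $u\in(-\infty,+\infty]$,
\[
\crit^k_{u\downarrow}(T):=\#\{t\in T:\ X'(t)=0,\ i(X''(t))=k,\ X(t)<u\}.
\]
For $u=+\infty$ this number is denoted by $\crit^k(T)$. We use two classical results.
For the first one under the present assumptions, see
\cite[Theorem 2.2 and Section 7]{AAL}.

\begin{proposition}[Kac--Rice formula]\label{p:KR}
If $p_{X'(t)}$ is the density of $X'(t)$, then
\[
\E\big(\crit^k_{u\downarrow}(T)\big)=\int_T
\E\Big(|\det X''(t)|\,\ind_{i(X''(t))=k,\ X(t)<u}\ \Big|\ X'(t)=0\Big)\,p_{X'(t)}(0)\,dt.
\]
\end{proposition}

An $n$-GOE matrix is a symmetric $n\times n$ matrix whose entries on and above the
diagonal are independent centered Gaussian variables, with variance $1$ on the diagonal
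and $1/2$ elsewhere. We write $x_+:=\max(x,0)$ and, for a vector $y$ of any length,
\[
\Delta(y):=\prod_{i<j}(y_j-y_i)_+ .
\]
Thus $\Delta(y)=0$ unless the coordinates of $y$ increase. Empty products equal $1$.

\begin{proposition}[{\cite[Section 2.5]{AGZ}}]\label{p:GOE}
The ordered eigenvalues $L=(L_1,\dots,L_n)$ of an $n$-GOE matrix have the density
\[
p_n(\ell)=Z_n^{-1}\Delta(\ell)\,e^{-\|\ell\|^2/2},\qquad
Z_n=2^{n/2}\prod_{j=1}^n\Gamma(j/2).
\]
\end{proposition}

Set $c:=(1+\log2)/2$. By Stirling's formula, for fixed $j$,
\begin{equation}\label{e:stirling}
\Gamma\big((n+j)/2\big)=n^{n/2}e^{-cn+o(n)}.
\end{equation}

Let $\mu(dt):=\pi^{-1}\sqrt{(2-t^2)_+}\,dt$ be the semicircle law. Its Stieltjes
transform $S(\zeta):=\int(\zeta-t)^{-1}\mu(dt)$ solves $S^2-2\zeta S+2=0$, and
$S(x)=x+\sqrt{x^2-2}$ for $x<-\sqrt2$. Define the nonincreasing function
\[
J(x):=\int_x^{-\sqrt2}\sqrt{t^2-2}\,dt\quad\text{if }x\le-\sqrt2,\qquad
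J(x):=+\infty\quad\text{otherwise}.
\]
The function $J_k$ of \cite{AD} is $(k+1)J$. With $\log0=-\infty$, we have
\begin{equation}\label{e:J}
J(x)=\frac{x^2}2-c-\int\log\big((t-x)_+\big)\,\mu(dt)\qquad\text{for all }x\in\R.
\end{equation}
Indeed, both sides are infinite for $x>-\sqrt2$. For $x\le-\sqrt2$, integration gives
\[
J(x)=\tfrac12|x|\sqrt{x^2-2}-\log\big((|x|+\sqrt{x^2-2})/\sqrt2\big).
\]
So on this half-line the two sides of \eqref{e:J} are continuous, have the same
derivative in the interior, and are both equal to $x^2/2-c-\log|x|+o(1)$ at $-\infty$.

\section{Logarithmic asymptotics}

Let $L$ be as in Proposition \ref{p:GOE}. We set $\tilde L:=L/\sqrt n$ and
\[
W_n:=\sup_f\Big|\sum_{j=1}^nf(\tilde L_j)-n\int f\,d\mu\Big|,
\]
where $f$ ranges over the $1$-Lipschitz functions on $\R$.

\begin{lemma}\label{l:W}
For every $K>0$, $\E\big(e^{KW_n}\big)=e^{o(n)}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:W}]
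The density $p_n$ is continuous and vanishes at infinity, so it attains its maximum at
a point $h$, and $h_1<\dots<h_n$.

\smallskip
a) \emph{$L$ is close to $h$.} The function $g(w):=\log p_n(h+w)+\|w\|^2/2$ is the sum
of $\log\Delta(h+w)$ and an affine function, hence concave. Its gradient vanishes at
$0$, so $0$ is a maximum point and $g(w)\le g(\theta w)$ for $0<\theta<1$. In other
words,
\[
p_n(h+w)\,e^{(1-\theta^2)\|w\|^2/2}\le p_n(h+\theta w)\qquad\text{for all }w\in\R^n.
\]
Integrating in $w$ gives
\[
\E\big(e^{(1-\theta^2)\|L-h\|^2/2}\big)\le\theta^{-n}.
\]
Since $Kt\le(1-\theta^2)t^2/2+K^2/(2(1-\theta^2))$ and $\theta$ can be taken arbitrarily
close to $1$, we get $\E(e^{K\|L-h\|})=e^{o(n)}$.

\smallskip
b) \emph{The empirical measure $\mu_n$ of $\tilde h:=h/\sqrt n$ is close to $\mu$.}
The equation $\nabla\log p_n(h)=0$ reads
$n\tilde h_i=\sum_{j\ne i}(\tilde h_i-\tilde h_j)^{-1}$. Hence, for any function $\phi$,
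\[
n\sum_i\tilde h_i\,\phi(\tilde h_i)
=\sum_{i<j}\frac{\phi(\tilde h_i)-\phi(\tilde h_j)}{\tilde h_i-\tilde h_j}.
\]
The choice $\phi(t)=t$ gives $\int t^2\mu_n(dt)\le1/2$, so $(\mu_n)$ is tight. The choice
$\phi(t)=(\zeta-t)^{-1}$, with $\operatorname{Im}\zeta>0$, shows that the Stieltjes
transform $S_n$ of $\mu_n$ satisfies
\[
S_n(\zeta)^2-2\zeta S_n(\zeta)+2=\frac1{n^2}\sum_i(\zeta-\tilde h_i)^{-2}\longrightarrow0.
\]
The roots of the limiting equation have product $2$, so $S(\zeta)$ is the only one with
negative imaginary part. Every limit point of $(\mu_n)$ therefore has Stieltjes transform
$S$, and $\mu_n\to\mu$ weakly. For $1$-Lipschitz $f$, the quantity
$|\int f\,d\mu_n-\int f\,d\mu|$ is at most the $L^1$ distance between the two
distribution functions. This distance tends to $0$ by Chebyshev's inequality and
dominated convergence.

\smallskip
By b) and the Cauchy--Schwarz inequality,
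$W_n\le\sum_j|\tilde L_j-\tilde h_j|+o(n)\le\|L-h\|+o(n)$, where the term $o(n)$ is
deterministic. The lemma now follows from a).
\end{proof}

\begin{remark}
The estimate itself is not new: it can be deduced from Wigner's theorem and Gaussian
concentration, as in \cite{GZ}. The log-concavity of $p_n$ is well known, see \cite{CL},
and so is the fact that a strongly log-concave law concentrates near its mode. Convexity
is used in \cite{P} to bound distances to the mode (the Fekete points). By a theorem of
Stieltjes \cite[Section 6.7]{Sz}, the $h_j$ are the zeros of the $n$th Hermite
polynomial, and b) is the classical computation of their limit distribution; see for
instance \cite{DE}.
\end{remark}

The determinant and the constraint on the index will both be expressed through the
random function
\[
Q_n(x):=e^{n(c-x^2/2)}\prod_{j=1}^n(\tilde L_j-x)_+ .
\]
To compare it with $e^{-nJ(x)}$, we truncate the logarithm in \eqref{e:J}. For $\eps>0$,
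let
\[
J^\eps(x):=\frac{x^2}2-c-\int\log\max(t-x,\eps)\,\mu(dt).
\]
The function $J^\eps$ is continuous on $\R$, is equivalent to $x^2/2$ at $\pm\infty$, and
coincides with $J$ on $(-\infty,-\sqrt2-\eps]$. By monotone convergence,
$J^\eps\uparrow J^0:=J$ everywhere as $\eps\downarrow0$.

\begin{lemma}\label{l:Q}
Fix an integer $k\ge0$ and $\eps>0$.
\begin{itemize}
\item[a.] Let $\Lambda$ be the vector of ordered eigenvalues of an $(n+k)$-GOE matrix.
There are constants $C_{n,k}=e^{o(n)}$ such that, for every Borel function $\psi\ge0$,
\[
\E\big(\psi(\Lambda/\sqrt n)\big)=C_{n,k}\int_{\R^k}\Delta(y)\,
\E\Big(\psi(y,\tilde L)\prod_{i=1}^kQ_n(y_i)\Big)\,dy .
\]
\item[b.] $Q_n(x)\le e^{-nJ^\eps(x)+W_n/\eps}$ for all $x$, and
$Q_n(x)\ge e^{-nJ^\eps(x)-W_n/\eps}$ for $x\le\tilde L_1-\eps$.
\item[c.] $\Pb\big(\tilde L_1\ge-\sqrt2-\eps,\ W_n\le\eps^2n\big)\to1$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:Q}]
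For item a, separate in $p_{n+k}$ the factors that involve the first $k$ variables. The
others form $p_n$ up to normalization. This gives the formula with
\[
C_{n,k}=n^{k(k+1)/4}\big(n^{n/2}e^{-cn}\big)^kZ_n/Z_{n+k},
\]
which is $e^{o(n)}$ by \eqref{e:stirling}.

For item b, the function $t\mapsto\log\max(t-x,\eps)$ is $(1/\eps)$-Lipschitz. It is at
least $\log((t-x)_+)$, with equality when $t\ge x+\eps$. Sum it over the $\tilde L_j$ and
use the definition of $W_n$.

For item c, Lemma \ref{l:W} and Markov's inequality give $\Pb(W_n>\eps^2n)\to0$. By
items a and b with $k=1$,
\[
\Pb\big(\Lambda_1<-(\sqrt2+\eps)\sqrt n\big)\le
C_{n,1}\,\E\big(e^{W_n/\eps}\big)\int_{-\infty}^{-\sqrt2-\eps}e^{-nJ(x)}dx
\le e^{-nJ(-\sqrt2-\eps)+o(n)}\longrightarrow0.
\]
A fortiori $\Pb(\Lambda_1/\sqrt{n+1}<-\sqrt2-\eps)\to0$, which is the assertion on
$\tilde L_1$ with $n+1$ in place of $n$.
\end{proof}

\subsection{Main result}

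Let $\kappa_d:=\pi^{d/2}/\Gamma(d/2+1)$ be the volume of the unit ball. We consider Borel
sets $T_d\subset\R^d$ such that
\begin{equation}\label{e:volume}
\frac1d\log\frac{|T_d|}{\kappa_d}\longrightarrow V\in\R .
\end{equation}
We put
\[
A:=V+\frac12\log\frac{\lambda_4}{3\lambda_2},\qquad
\Es:=-\frac{\lambda_4+3\lambda_2^2}{\lambda_2\sqrt{3\lambda_4}},\qquad
\Ess:=-\frac{2\sqrt3\,\lambda_2}{\sqrt{\lambda_4}},\qquad
b:=(k+1)(\Ess-\Es).
\]
When $\lambda_4>3\lambda_2^2$ we have $\Es<\Ess<0$. Following \cite{AD}, we then define,
for $v\le\Es$,
\begin{equation}\label{e:x}
x_{k,v}:=
\begin{cases}
\dfrac{-\sqrt2\,v\Es+\sqrt2\,b\sqrt{b^2+v^2-\Es^2}}{\Es^2-b^2}&\text{if }\Es^2\ne b^2,\\[3mm]
-\dfrac{\Es^2+v^2}{\sqrt2\,v\Es}&\text{if }\Es^2=b^2,
\end{cases}
\end{equation}
and, for $v\in\R$,
\begin{equation}\label{e:theta}
\Theta^\star_k(V,v):=
\begin{cases}
A-1&\text{if }v\ge\Ess,\\[1mm]
A-1+\dfrac{(v-\Ess)^2}{\Ess(\Ess-\Es)}&\text{if }\Es\le v\le\Ess,\\[3mm]
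A-\dfrac{x_{k,v}^2}2+\dfrac{(v+x_{k,v}\Ess/\sqrt2)^2}{\Ess(\Ess-\Es)}-(k+1)J(x_{k,v})
&\text{if }v\le\Es.
\end{cases}
\end{equation}

\begin{theorem}[Aza\"{\i}s and Delmas]\label{t:main}
Let $X$ be as in Section \ref{s:background}, with $\lambda_4>3\lambda_2^2$, and assume
\eqref{e:volume}. Fix an integer $k\ge0$ and $v\in\R$. Let $u=v\sqrt{d+1}$, or more
generally let $u/\sqrt d\to v$. Then
\[
\lim_{d\to\infty}\frac1d\log\E\big(\crit^k(T_d)\big)=A-1
\qquad\text{and}\qquad
\lim_{d\to\infty}\frac1d\log\E\big(\crit^k_{u\downarrow}(T_d)\big)=\Theta^\star_k(V,v).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:main}]
We allow $u=v=+\infty$, so that the two limits are treated together. Set
\[
n:=d-k,\qquad \alpha:=\lambda_2\sqrt{6/\lambda_4},\qquad \sigma:=\sqrt{1-\alpha^2/2}.
\]
The first two steps show that the limit is $A-M$, where
\begin{equation}\label{e:M}
M:=\min\Big\{\frac{x^2+z^2}2+(k+1)J(x):\ x\le-\sqrt2,\ \alpha x+\sigma z\le v\Big\}.
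\end{equation}
The third step computes $M$.

\medskip
\noindent\emph{First step: reduction to an integral over $\R^{k+2}$.}
Differentiating the covariance shows that $X'(t)$ has law $\mathcal N(0,\lambda_2\Id)$,
that it is independent of $(X(t),X''(t))$, and that
\[
\cov(X,X''_{ij})=-\lambda_2\delta_{ij},\qquad
\cov(X''_{ij},X''_{pq})=\frac{\lambda_4}3
(\delta_{ij}\delta_{pq}+\delta_{ip}\delta_{jq}+\delta_{iq}\delta_{jp}).
\]
So $(X(t),X''(t))$ has the law of
$\big(\alpha\xi+\sigma\eta,\ \sqrt{2\lambda_4/3}\,(G-\xi\Id)\big)$, where the $d$-GOE
matrix $G$ and the variables $\xi\sim\mathcal N(0,1/2)$ and $\eta\sim\mathcal N(0,1)$ are
independent. By Proposition \ref{p:KR},
\begin{equation}\label{e:KR}
\E\big(\crit^k_{u\downarrow}(T_d)\big)=|T_d|\Big(\frac{\lambda_4}{3\pi\lambda_2}\Big)^{d/2}
\E\Big(|\det(G-\xi\Id)|\,\ind_{i(G-\xi\Id)=k}\,\ind_{\alpha\xi+\sigma\eta<u}\Big).
\end{equation}
The pair $(y_{k+1},z):=(\xi,\eta)/\sqrt n$ has density
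$\frac n{\pi\sqrt2}\exp(-ny_{k+1}^2-nz^2/2)$. If $(y_1,\dots,y_k,\ell_1,\dots,\ell_n)$
are the ordered eigenvalues of $G/\sqrt n$, then
\[
|\det(G-\xi\Id)|\,\ind_{i(G-\xi\Id)=k}
=n^{d/2}\prod_{i=1}^k(y_{k+1}-y_i)_+\prod_{j=1}^n(\ell_j-y_{k+1})_+ .
\]
We integrate this by Lemma \ref{l:Q}.a. The first product turns $\Delta(y_1,\dots,y_k)$
into $\Delta(y_1,\dots,y_{k+1})$, and the second becomes
$e^{-cn+ny_{k+1}^2/2}Q_n(y_{k+1})$. Moreover, \eqref{e:stirling} and \eqref{e:volume}
give $|T_d|(n/\pi)^{d/2}e^{-cn}=e^{nV+o(n)}$. Thus \eqref{e:KR} equals
$e^{nA+o(n)}\mathcal I_n$, where
\[
\mathcal I_n:=\int_{\Omega(u/\sqrt n)}\Delta(y)\,e^{-n(y_{k+1}^2+z^2)/2}\,
\E\Big(\prod_{i=1}^{k+1}Q_n(y_i)\Big)\,dy\,dz
\]
and
$\Omega(w):=\{(y,z)\in\R^{k+1}\times\R:\ y_1\le\dots\le y_{k+1},\
\alpha y_{k+1}+\sigma z\le w\}$. Note that $u/\sqrt n\to v$.

\medskip
\noindent\emph{Second step: $\frac1n\log\mathcal I_n\to-M$.}
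For $\eps\ge0$, let
\[
F_\eps(y,z):=\frac{y_{k+1}^2+z^2}2+\sum_{i=1}^{k+1}J^\eps(y_i).
\]
Since $J$ is nonincreasing, $F_0\ge M$ on $\Omega(v)$.

a) Let $a<M$. The sets $\{F_\eps\le a\}\cap\Omega(v+\eps)$, $\eps>0$, are compact. As
$\eps\downarrow0$ they decrease to $\{F_0\le a\}\cap\Omega(v)=\emptyset$, so one of them
is empty. Fix such an $\eps$. For large $n$ we have
$\Omega(u/\sqrt n)\subset\Omega(v+\eps)$, and Lemmas \ref{l:Q}.b and \ref{l:W} give
\[
\mathcal I_n\le\E\big(e^{(k+1)W_n/\eps}\big)\,e^{-(n-1)a}
\int_{\R^{k+2}}\Delta(y)\,e^{-F_\eps(y,z)}\,dy\,dz=e^{-na+o(n)}.
\]
The last integral is finite because $F_\eps$ grows quadratically. Hence
$\limsup\frac1n\log\mathcal I_n\le-M$.

b) Let $(x_0,z_0)$ attain the minimum in \eqref{e:M}. For $\eps>0$, the set
\[
B_\eps:=\{x_0-3\eps<y_1<\dots<y_{k+1}<x_0-2\eps,\ \ z_0-\eps<z<z_0\}
\]
is contained in $\Omega(u/\sqrt n)$ for large $n$. On the event of Lemma \ref{l:Q}.c,
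every point of $B_\eps$ satisfies $y_i\le\tilde L_1-\eps$, so that
$Q_n(y_i)\ge e^{-nJ(y_i)-\eps n}$ by Lemma \ref{l:Q}.b. For large $n$ this event has
probability at least $1/2$, and
\[
\mathcal I_n\ge\frac12\exp\Big(-n\sup_{B_\eps}F_0-(k+1)\eps n\Big)
\int_{B_\eps}\Delta(y)\,dy\,dz .
\]
The last integral is positive. As $J$ is continuous on $(-\infty,-\sqrt2]$, we have
$\sup_{B_\eps}F_0\to M$ when $\eps\downarrow0$. Hence
$\liminf\frac1n\log\mathcal I_n\ge-M$.

\medskip
\noindent\emph{Third step: computation of $M$.}
Let $D:=\Ess-\Es$. From $\Ess=-\sqrt2\,\alpha$ and $\Es=-\alpha/\sqrt2-\sqrt2/\alpha$ we
get $D=\sqrt2\,\sigma^2/\alpha>0$ and $2\sigma^2=-\Ess D$. For a given $x$, the best
choice in \eqref{e:M} is $z=-(\alpha x-v)_+/\sigma$. So $M$ is the minimum on
$(-\infty,-\sqrt2]$ of the convex function
\[
H(x):=\frac{x^2}2+\frac{(\alpha x-v)_+^2}{2\sigma^2}+(k+1)J(x),
\]
whose derivative is
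\[
H'(x)=x+\frac{\sqrt2}D(\alpha x-v)_+-(k+1)\sqrt{x^2-2}.
\]
In particular $H'(-\sqrt2)=\sqrt2\,\big((\Ess-v)_+/D-1\big)$.

If $v\ge\Es$, then $H'(-\sqrt2)\le0$, so $M=H(-\sqrt2)=1+(\Ess-v)_+^2/(2\sigma^2)$. This
yields the first limit of the theorem and the first two lines of \eqref{e:theta}.

If $v\le\Es$, then $H'(-\sqrt2)\ge0$, while $H'\to-\infty$ at $-\infty$. So $M=H(x)$ at a
point $x$ where $H'(x)=0$, and this equation forces $\alpha x>v$. The third line of
\eqref{e:theta} follows once we know that $x=x_{k,v}$. With $s:=\sqrt{x^2-2}$, the
equation $H'(x)=0$ is the first of
\begin{equation}\label{e:system}
\Es x+bs=-\sqrt2\,v,\qquad bx+\Es s=-\sqrt2\,\sqrt{b^2+v^2-\Es^2}.
\end{equation}
The second follows from the first, because $(bx+\Es s)^2-(\Es x+bs)^2=2(b^2-\Es^2)$ and
$bx+\Es s<0$. When $\Es^2\ne b^2$, solving the linear system \eqref{e:system} gives
$x=x_{k,v}$. When $\Es^2=b^2$, that is $b=-\Es$, we find $x-s=-\sqrt2\,v/\Es$ and
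$x+s=2/(x-s)=-\sqrt2\,\Es/v$. Adding these gives $x=x_{k,v}$ again.
\end{proof}

\subsection{Example: the Bargmann--Fock field}

Take $\mathbf r(x)=e^{-\lambda_2x/2}$, so that $\lambda_4=3\lambda_2^2$. This boundary
case lies outside Theorem \ref{t:main} and is described in a remark of \cite{AD}. The
first two steps of our proof do not need $\sigma>0$, and they apply with $\alpha=\sqrt2$
and $\sigma=0$. The minimum in \eqref{e:M} is then attained at $z=0$ and
$x=\min(-\sqrt2,v/\sqrt2)$. Under \eqref{e:volume}, for fixed $k$ and $u/\sqrt d\to v$,
we obtain
\[
\lim_{d\to\infty}\frac1d\log\E\big(\crit^k_{u\downarrow}(T_d)\big)
=V+\frac12\log\lambda_2-
\begin{cases}
1&\text{if }v\ge-2,\\
v^2/4+(k+1)J(v/\sqrt2)&\text{if }v\le-2.
\end{cases}
\]

\end{document}
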